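\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}

\title{On the Regret Bound for Exponential Weights\\
with a Decreasing Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We give a short proof of the regret bound of Chernov and
Zhdanov~\cite{CZ2010}, as stated in~\cite[Theorem~1]{Chernov2010}.
Their proof, like the shorter one in~\cite{REGK2014},
handles a change of the learning rate
by comparing power means of the experts' weights.
We avoid this step by using a sum of signed areas under the graph
of $u\mapsto e^{\eta u}$ as the potential.
A change of rate is then handled for each expert separately,
using only the fact that the exponential function is increasing.

The notation is that of~\cite{CBL2006}.
At step $t$, experts $i=1,\ldots,N$ announce predictions $f_{i,t}$
in a convex set $\mathcal{D}$, the forecaster announces
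$$
\widehat{p}_t=\sum_{i=1}^N q_{i,t}f_{i,t}\,,
\qquad\text{where}\quad
q_{i,t}=\frac{e^{-\eta_tL_{i,t-1}}}{\sum_{j=1}^N e^{-\eta_tL_{j,t-1}}}\,,
$$
and an outcome $y_t\in\mathcal{Y}$ is revealed.
The cumulative losses are $L_{i,t}=\sum_{k=1}^t\ell(f_{i,k},y_k)$
and $\widehat{L}_t=\sum_{k=1}^t\ell(\widehat{p}_k,y_k)$.

\begin{theorem}\label{thm:main}
Let $\ell\colon\mathcal{D}\times\mathcal{Y}\to[0,1]$ be convex
in its first argument, and let $\eta_1\ge\eta_2\ge\ldots$ be positive.
Then, whatever the experts' predictions and the outcomes,
for every $n\ge1$
\begin{equation}\label{eq:main}
\widehat{L}_n-\min_{1\le i\le N}L_{i,n}
\le\frac{\ln N}{\eta_n}+\frac18\sum_{t=1}^n\eta_t\,.
\end{equation}
With $\eta_t=\sqrt{(4\ln N)/t}$, the regret is at most $\sqrt{n\ln N}$.
\end{theorem}

\begin{proof}
Put $r_{i,t}=\widehat{L}_t-L_{i,t}-\frac18\sum_{k=1}^t\eta_k$
and, for $\eta>0$,
$$
\Phi_t(\eta)=\sum_{i=1}^N\int_0^{r_{i,t}}e^{\eta u}\,du
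=\frac1\eta\left(\sum_{i=1}^N e^{\eta r_{i,t}}-N\right).
$$
Lowering $\eta$ increases none of the integrals:
the integrand falls for $u>0$,
and it rises for $u<0$, where area counts negatively.

Passing from $\Phi_{t-1}(\eta_t)$ to $\Phi_t(\eta_t)$
causes no increase either.
Indeed, $q_{i,t}$ is proportional to $e^{\eta_tr_{i,t-1}}$, so
$$
\frac{\sum_i e^{\eta_tr_{i,t}}}{\sum_i e^{\eta_tr_{i,t-1}}}
=e^{\eta_t\ell(\widehat{p}_t,y_t)-\eta_t^2/8}
 \sum_{i=1}^N q_{i,t}\,e^{-\eta_t\ell(f_{i,t},y_t)}\le1
$$
by Hoeffding's lemma (inequality~\eqref{eq:hoeffding} below)
and the convexity bound
$\ell(\widehat{p}_t,y_t)\le\sum_i q_{i,t}\,\ell(f_{i,t},y_t)$.
Therefore
$$
0=\Phi_0(\eta_1)\ge\Phi_1(\eta_1)\ge\Phi_1(\eta_2)\ge\Phi_2(\eta_2)
\ge\ldots\ge\Phi_n(\eta_n)\,.
$$
Hence $e^{\eta_nr_{i,n}}\le N$ for every $i$, which is~\eqref{eq:main}.

For $\eta_t=\sqrt{(4\ln N)/t}$, both terms on the right
of~\eqref{eq:main} are at most $\frac12\sqrt{n\ln N}$,
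because $\sum_{t=1}^n t^{-1/2}\le2\sqrt n$.
(Here $N\ge2$; for $N=1$ the regret is zero.)
\end{proof}

Hoeffding's lemma~\cite[Lemma~A.1]{CBL2006} is the tool
already used for a constant learning rate.
It says that for a probability vector $(q_i)$,
numbers $x_i\in[0,1]$ and $\eta>0$,
\begin{equation}\label{eq:hoeffding}
\ln\sum_i q_ie^{-\eta x_i}\le-\eta\sum_i q_ix_i+\frac{\eta^2}{8}\,.
\end{equation}
For completeness, here is the standard argument.
The function $G(s)=\sum_i q_ie^{s(1/2-x_i)}$ satisfies
$G(0)=1$ and $(\ln G)''\le G''/G\le1/4$.
Taylor's formula gives $\ln G(\eta)\le\eta G'(0)+\eta^2/8$,
and subtracting $\eta/2$ from both sides gives~\eqref{eq:hoeffding}.

We now compare the proof with its predecessors.
The corrected regrets $r_{i,t}$ and the invariant
$\sum_i e^{\eta_tr_{i,t}}\le N$ come from~\cite{CZ2010,Chernov2010}.
There the invariant is maintained by raising its terms to the power
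$\eta_t/\eta_{t-1}$, applying Jensen's inequality,
and using the induction hypothesis to bound
the forecaster's weights from below.
None of these three steps occurs above.

The simplest earlier proof that we know is that of de~Rooij, van~Erven,
Gr\"unwald and Koolen~\cite[Lemmas~1 and~2]{REGK2014},
who follow Kalnishkan and Vyugin~\cite{KV2005}.
It replaces the forecaster's loss by the mix loss
using~\eqref{eq:hoeffding}, and then alternates steps of the game
with changes of rate, as we do.
The change of rate rests on a separate lemma,
the power mean inequality, in the form that
$-\frac1\eta\ln\bigl(\frac1N\sum_i e^{-\eta L_{i,t}}\bigr)$
is non-increasing in~$\eta$.
The follow-the-regularized-leader analysis (see~\cite{Orabona2019})
relies instead on the variational description of the weights
and the non-negativity of relative entropy.
These proofs are already short, and the saving over them is exactly
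this second ingredient.
In its place we need only that $\int_0^r e^{\eta u}\,du$
is non-decreasing in $\eta$ for a single number~$r$,
a form of Bernoulli's inequality that can be read off the integrand.

Potentials of a similar shape have been used for other algorithms.
Terms $(e^{\eta R-\eta^2V}-1)/\eta$ appear in Squint with the improper
prior, due to Koolen and van~Erven~\cite{KE2015};
they are integrated over $\eta$ there,
rather than followed along a decreasing sequence of rates.
Also, $(e^{\eta r}-1)/\eta$ is the convex conjugate of
$(w\ln w-w+1)/\eta$, and regularizers built from such terms are used
with expert-dependent rates by P\'erez-Ortiz and Koolen~\cite{PK2022}.

Finally, treating the experts one at a time also works
when there is no common rate, and so no power means to compare.
The following illustration, in the spirit of~\cite{GSE2014},
is not needed for Theorem~\ref{thm:main}.
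Give expert $i$ positive rates
$\frac12\ge\eta_{i,1}\ge\eta_{i,2}\ge\ldots$, put
$z_{i,t}=\ell(\widehat{p}_t,y_t)-\ell(f_{i,t},y_t)$,
redefine $r_{i,t}=\sum_{k=1}^t(z_{i,k}-\eta_{i,k}z_{i,k}^2)$,
and let $q_{i,t}$ be proportional to $e^{\eta_{i,t}r_{i,t-1}}$.
Since $e^{x-x^2}\le1+x$ for $x\ge-\frac12$ \cite[Lemma~2.4]{CBL2006},
step $t$ adds at most $e^{\eta_{i,t}r_{i,t-1}}z_{i,t}$
to the $i$th integral, taken at rate $\eta_{i,t}$.
By convexity of $\ell$, these amounts have a non-positive sum.
The same chain of inequalities now ends with
$\sum_j(e^{\eta_{j,n}r_{j,n}}-1)/\eta_{j,n}\le0$, so for every $i$
$$
\widehat{L}_n-L_{i,n}
\le\frac1{\eta_{i,n}}\ln\sum_{j=1}^N\frac{\eta_{i,n}}{\eta_{j,n}}
+\sum_{t=1}^n\eta_{i,t}z_{i,t}^2\,.
$$

\end{document}
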